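# Federated Learning on Compact Submanifolds at Every Step Size: Lazy Projection Tunes Itself

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for gradient methods on manifolds typically require a step size below a threshold set by the loss and the geometry. We show that on the Stiefel manifold, and on the other standard manifolds defined by orthogonality, this threshold comes from a single operation: overwriting the iterate by its projection. If the projection is used only to decide where gradients are evaluated, then Riemannian gradient descent converges for **every** constant step size, with no line search, schedule or optimizer state. The reason is a log-determinant inequality that bounds the total squared movement on the manifold under arbitrary tangent updates.

From this inequality we derive a federated algorithm with local updates that exchanges one matrix per round. For every step size and arbitrarily heterogeneous data, it reaches stationarity with no noise floor and with linear speedup. With one extra scalar, the guarantee extends to every compact smooth submanifold. Convergence at every step size also survives delays and compression, and the basic iteration solves kPCA globally from almost every starting point.

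## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the clients. In principal component analysis (PCA) and related tasks, the model lies on a manifold, which leads to

$$
\operatorname*{minimize}_{X\in\mathcal M\subset\mathbb R^{d\times k}}\ f(X):=\frac1n\sum_{i=1}^n f_i(X),\qquad f_i(X)=\frac1{m_i}\sum_{l=1}^{m_i}f_{il}(X). \tag{1}
$$

Here $\mathcal M$ is a compact smooth submanifold without boundary, and the clients' losses $f_i$ may differ arbitrarily.

Zhang, Hu, So and Johansson [1] solve (1) using only Riemannian gradients and the nearest-point projection $\mathcal P$ onto $\mathcal M$. Their result leaves three difficulties.

**(i)** The step size must be small in terms of the smoothness constant, a gradient bound, and the proximal smoothness constant of $\mathcal M$. Avoiding prior knowledge of the last constant is posed there as an open question.

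**(ii)** The error bound has a noise floor, and all clients must participate in every round.

**(iii)** The admissible step size is inversely proportional to the number $\tau$ of local updates. This cancels the factor $1/\tau$ in the deterministic part of the rate.

Our starting point is the local update of [1]. For a single client it has the form

$$
X_t=\mathcal P(Y_t),\qquad Y_{t+1}=Y_t-\eta V_t,\qquad V_t\in T_{X_t}\mathcal M. \tag{2}
$$

We call (2) the *lazy iteration*. In [1], the variable $Y_t$ is reset to the manifold every round, and the step size keeps it in a thin tube around $\mathcal M$.

We study what happens when $Y_t$ is never reset. On the Stiefel manifold, with $Y_1\in\mathcal M$, we prove that

$$
\sum_{t=1}^T\|X_{t+1}-X_t\|^2\le\log\det\big(Y_{T+1}^\top Y_{T+1}\big) \tag{3}
$$

for every $\eta$ and every sequence of tangent directions. For bounded directions, the right side is $O(k\log T)$. Overshooting, stale gradients and client drift all produce errors controlled by squared movement. Inequality (3) bounds their total without any condition on $\eta$.

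### 1.1 Contributions

**1)** We identify a class of *orthogonality manifolds* on which the lazy iteration is stable at every step size. It includes Stiefel, oblique and Grassmann manifolds and the unitary groups. Lemma 2.2 gives exact one-step identities, which yield a Lyapunov function for every smooth loss and every $\eta$.

**2)** We propose a federated algorithm that removes difficulties (i) and (ii). It attains, up to logarithms, the worst-case rate of optimally tuned stochastic gradient descent (SGD), with stationarity measured in a normalized nuclear norm. Too large a step size costs only logarithmic factors. A variant with one extra scalar attains the same rate in the Frobenius norm on every compact smooth submanifold (Theorem 4.1).

**3)** We prove a pathwise guarantee for inexact gradients, covering delays, compression and local updates (Theorem 4.2). For (iii), it gives a $1/(\tau R)$ rate after $R$ rounds when the clients are sufficiently similar.

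**4)** For analytic Morse–Bott losses, including kPCA, we show that almost every start converges to a local minimizer at every step size (Theorem 4.4). We also show that the geometry matters. For a hypersurface, convergence of (2) at every step size requires strict convexity, and positive curvature suffices (Proposition 5.1).

### 1.2 Related work

**Federated learning on manifolds.** Li and Ma [2] aggregate models with exponential maps. The projection-based approach is due to [1], and Pautrel et al. [3] analyze projection-based methods with partial participation and privacy. Our local loop and drift correction follow [1]; such corrections go back to SCAFFOLD [4]. The local and compressed gradient estimators in Corollary 4.3 are adapted from [5] and [6].

**Adaptive and parameter-free methods.** Tuning can be avoided by explicit mechanisms, such as gradient accumulators [7], normalization with momentum in Euclidean FL [8], or a search over step sizes [9]. Li and Hu [10] propose a parameter-free landing method for decentralized Stiefel optimization. Shampoo and its one-sided variants maintain matrix accumulators [11, 12, 13]. Our scalar variant is a relative of AdaGrad-Norm, and our stochastic analysis borrows from [7] the use of a predictable surrogate for the step size.

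**Implicit adaptation.** Lazy projection is the mechanism of dual averaging [14]. On the sphere, it is known that orthogonal updates increase the norm and so reduce the effective step size. This underlies the analysis of weight and batch normalization [15, 16]. A similar monotonicity is used for regret matching on the simplex [17]. These are the closest precedents for our mechanism. To our knowledge, the matrix inequality (3), and the resulting convergence of (2) at every step size for general losses under orthogonality constraints, are new.

## 2 Preliminaries

Notation is collected in Appendix A.1.

### 2.1 Optimization on manifolds

We use the Euclidean metric on $\mathcal M$. Let $\Pi_X$ be the orthogonal projection onto $T_X\mathcal M$, so that $\operatorname{grad}f(X)=\Pi_X\nabla f(X)$. We write $\mathcal P(Y)$ for a nearest point of $\mathcal M$ to $Y$, with ties broken by any measurable rule.

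### 2.2 Orthogonality manifolds

**Definition 2.1.** Let $E\subset\mathbb R^{d\times k}$ be a linear subspace such that $A_1A_2^\top A_3+A_3A_2^\top A_1\in E$ for all $A_1,A_2,A_3\in E$. If the set $\mathcal M=\{X\in E:X^\top X=I_k\}$ is nonempty, we call it an *orthogonality manifold*.

The main examples are as follows.

| Subspace $E$ | Manifold $\mathcal M$ |
|---|---|
| All matrices | Stiefel manifolds, spheres, orthogonal groups |
| Block-diagonal matrices | Products of these, including oblique manifolds |
| Symmetric matrices | Grassmannians, with subspaces represented by reflections |
| Real representations of complex matrices | Complex Stiefel manifolds, unitary groups |

On these manifolds, $\Pi_XV=V-X\operatorname{sym}(X^\top V)$ for $V\in E$. The projection is given by the polar decomposition $Y=\mathcal P(Y)|Y|$, where $|Y|=(Y^\top Y)^{1/2}$ (Lemma A.1). In particular, $\mathcal P$ is invariant under positive scaling.

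The next lemma is the basis of the paper. We write $\|D\|_S^2=\operatorname{tr}(DSD^\top)$.

**Lemma 2.2 (One lazy step).** *Let $X^\top X=I_k$, $S\succ0$ and $\operatorname{sym}(X^\top V)=0$. Then $Y'=XS-V$ has full column rank. Let $Y'=X'S'$ be its polar decomposition and $D=X'-X$. Then*

$$
\begin{aligned}
&\text{(a)}\quad \tfrac12\|D\|^2=k-\operatorname{tr}(SS'^{-1})\le\log\det S'-\log\det S,\\
&\text{(b)}\quad \operatorname{tr}S'-\operatorname{tr}S=\tfrac12\|D\|_{S'}^2,\\
&\text{(c)}\quad -\langle V,D\rangle=\tfrac12\|D\|_S^2+\tfrac12\|D\|_{S'}^2,\\
&\text{(d)}\quad V=-\Pi_X(DS')\quad\text{and}\quad\|V\|_*^2\le8\big((\operatorname{tr}S')^2-(\operatorname{tr}S)^2\big).
\end{aligned}
$$

There is no restriction on the size of $V$. Summing (a) gives (3).

## 3 Proposed algorithm

### 3.1 Algorithm description

In round $r$, a set $I_r$ of $p$ clients participates. We allow two regimes.

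- **Full participation:** $p=n$, and the clients use drift corrections.
- **Client sampling:** $I_r$ is a fresh uniformly random set of size $p$, and all corrections are zero.

By scale invariance, a step size $\eta$ is equivalent to unit steps started from $X^1/\eta$. We use this form.

**Algorithm 1** (orthogonality manifolds)

**Input:** $X^1\in\mathcal M$, any $\eta>0$, and $\tau\ge1$. Set $Y^1=X^1/\eta$ and $c_i^1=0$. For $r=1,2,\dots$:

1. Each client $i\in I_r$ computes the polar decomposition $Y^r=X^rS^r$ and sets $V_{i,0}=0$.
2. For $t=0,\dots,\tau-1$, it sets $z_{i,t}=\mathcal P(Y^r-V_{i,t})$, computes a mini-batch Riemannian gradient $G_{i,t}$ of $f_i$ at $z_{i,t}$, and updates
$$V_{i,t+1}=V_{i,t}+\frac{G_{i,t}+c_i^r}{\tau\sqrt p}.$$
3. It forms
$$V_i^r=\Pi_{X^r}\Big(\frac1\tau\sum_tG_{i,t}\Big),\qquad N_i^r=I_k-\operatorname{sym}\Big((X^r)^\top\frac1\tau\sum_tz_{i,t}\Big).$$
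4. It sends $Y^r-V_i^r+X^r(S^r)^{1/2}N_i^r(S^r)^{1/2}$.
5. The server averages the messages and broadcasts the result as $Y^{r+1}$.
6. Under full participation, client $i$ sets $c_i^{r+1}=V^r-V_i^r$, where $V^r=\frac1p\sum_{i\in I_r}V_i^r$.

Step 6 needs no extra message, because $V^r=-\Pi_{X^r}Y^{r+1}$. Each round therefore uses one $d\times k$ matrix in each direction, and the server only averages.

**Scalar variant** (any compact smooth submanifold). Fix $\rho\ge\operatorname{diam}\mathcal M$, and replace $Y^r$ by a pair $(X^r,s_r)$ with $s_1=1/\eta$. The local points are $z_{i,t}=\mathcal P(X^r-V_{i,t}/s_r)$. The quantities $V_{i,t}$, $V_i^r$, $V^r$ and $c_i^r$ are defined as above. The server sets

$$
h_r=s_r\Big(1+\frac{\operatorname{avg}\|z_{i,t}-X^r\|^2}{\rho^2}\Big),\quad s_{r+1}=\sqrt{h_r^2+\frac{\|V^r\|^2}{\rho^2}},\quad X^{r+1}=\mathcal P\Big(X^r-\frac{V^r}{s_{r+1}}\Big), \tag{4}
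$$

where avg is the average over $i\in I_r$ and $0\le t<\tau$. This costs one more scalar in each direction.

### 3.2 Algorithm intuition and innovations

**1) A Lyapunov function for every step size.** For $\tau=1$ we have $N_i^r=0$, and Algorithm 1 reduces to (2). With exact gradients and an $L$-smooth loss, Lemma 2.2(a)–(c) show that

$$
\Phi(Y)=f(\mathcal P(Y))+\frac1\eta\operatorname{tr}|Y|-L\log\det|Y| \tag{5}
$$

decreases by at least $\|X_{t+1}-X_t\|_{|Y_t|}^2/(2\eta)$ in each step of (2). The constant $L$ appears only in the analysis.

**2) The discarded factor is a preconditioner.** Suppose that the loss depends only on the column space of $X$, as in kPCA. Then $X_t^\top V_t=0$, so (2) gives exactly

$$|Y_{t+1}|^2=|Y_1|^2+\eta^2\sum_{j\le t}V_j^\top V_j.$$

Moreover, $X_{t+1}$ spans the same space as $X_t-\eta V_t|Y_t|^{-1}$. Thus the symmetric polar factor stores the one-sided Shampoo preconditioner, and resetting $Y_t$ erases it. For general losses this formula fails, but Lemma 2.2 still holds.

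**3) Infeasibility of the average measures drift.** An average of points on $\mathcal M$ usually lies off $\mathcal M$. Step 3 measures this defect:

$$N_i^r=\frac1{2\tau}\sum_t(z_{i,t}-X^r)^\top(z_{i,t}-X^r).$$

Step 4 places it in the normal component of the message. Large client drift then enlarges the preconditioner, so drift is charged to the same log-determinant as the server's movement.

## 4 Analysis

We use the smoothness and sampling conditions of [1].

**Assumption 1.** There is $L>0$ such that every $f_{il}$ satisfies, for all $X,X'\in\mathcal M$,

$$
\begin{gathered}
f_{il}(X')\le f_{il}(X)+\langle\operatorname{grad}f_{il}(X),X'-X\rangle+\tfrac L2\|X'-X\|^2,\\
\|\operatorname{grad}f_{il}(X')-\operatorname{grad}f_{il}(X)\|\le L\|X'-X\|.
\end{gathered}
$$

**Assumption 2.** Each $G_{i,t}$ averages $b$ sample Riemannian gradients at $z_{i,t}$. Given the past and $I_r$, these estimates are independent across clients, unbiased for $\operatorname{grad}f_i(z_{i,t})$, and have variance at most $\sigma^2/b$.

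Define the effective noise level by

$$
\nu^2=\frac{\sigma^2}{n\tau b}\quad\text{(full participation)},\qquad \nu^2=\frac{\sigma^2}{p\tau b}+\frac{\zeta^2}{p}\quad\text{(client sampling)}.
$$

Here $\zeta^2=\max_X\frac1n\sum_i\|\operatorname{grad}f_i(X)-\operatorname{grad}f(X)\|^2$, which is finite by compactness.

We treat both algorithms together, with the following notation. The constant $\chi=O(\log2k)$ is defined in (8).

| | $\rho$ | $B$ | Stationarity measure $\mathcal G(X)$ |
|---|---|---|---|
| Algorithm 1 | $\sqrt k$ | $36\chi L$ | $\lVert\operatorname{grad}f(X)\rVert_*/\sqrt k$ |
| Scalar variant | as in (4) | $7L$ | $\lVert\operatorname{grad}f(X)\rVert$ |

**Theorem 4.1.** *Under Assumptions 1 and 2, run Algorithm 1 on an orthogonality manifold, or the scalar variant on any compact smooth submanifold. For every $\eta>0$, $\tau\ge1$ and $R\ge1$,*

$$
\frac1R\sum_{r=1}^R\mathbb E\,\mathcal G(X^r)^2\le C\left[\frac{\rho^2B\ell\,(B\ell+1/\eta)}{R}+\frac{\rho B\nu\,\ell^{3/2}}{\sqrt R}\right], \tag{6}
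$$

*where $\ell=\log(e+\eta BR)$ and $C$ is an absolute constant.*

Neither algorithm uses $L$, $\sigma$, $\zeta$, $R$ or any curvature constant. Under full participation, heterogeneity does not appear in (6), and the noise term decreases as $(n\tau bR)^{-1/2}$, up to logarithms.

For comparison, let $\Delta=f(X^1)-\min f$. Optimally tuned SGD has the rate $L\Delta/R+\nu\sqrt{L\Delta/R}$ [18]. Assumption 1 at a minimizer gives $\Delta\le2\rho^2L$. For every $\eta\ge1/L$, (6) is the tuned rate at this value of $\Delta$, up to logarithmic factors.

The next result needs no randomness.

**Theorem 4.2.** *Let $\mathcal M$ be an orthogonality manifold and let Assumption 1 hold. Run (2) from $Y_1\in\mathcal M$ with any $\eta>0$. Suppose that, for some $\Lambda\ge0$ and all $T$,*

$$
\sum_{t\le T}\|V_t-\operatorname{grad}f(X_t)\|^2\le\Lambda^2\sum_{t\le T}\|X_{t+1}-X_t\|^2. \tag{7}
$$

*Then, with $K=L+\Lambda$,*

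$$\sum_{t=1}^\infty\mathcal G(X_t)^2\le Ck\Big(\frac1\eta+K\log(e+\eta K)\Big)^2.$$

**Corollary 4.3.** *Theorem 4.2 applies to each of the following schemes.*

**(a) Local updates.** *At the start of a round, at the point $X$, the server collects $\operatorname{grad}f(X)$. Any one client $i$ then continues (2) for $\tau$ steps with*
$$V_t=\operatorname{grad}f_i(X_t)+\Pi_{X_t}\operatorname{grad}(f-f_i)(X)$$
*and returns $Y$. If every $\operatorname{grad}(f-f_i)$ is $\delta$-Lipschitz, then $\Lambda=\delta\tau$.*

**(b) Arbitrary participation and delays.** *The direction $V_t$ is the tangent projection of the average of the clients' latest gradients. If each is at most $\omega$ steps old, then $\Lambda=L\omega$.*

**(c) Compression.** *Let $\|\mathcal C(A)-A\|\le(1-\alpha)\|A\|$ for all $A$, with $\alpha\in(0,1]$. Set $A_{i,1}=\operatorname{grad}f_i(X_1)$ and*
$$A_{i,t+1}=A_{i,t}+\mathcal C\big(\operatorname{grad}f_i(X_{t+1})-A_{i,t}\big).$$
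*If $V_t$ is the tangent projection of $\frac1n\sum_iA_{i,t}$, then $\Lambda=L/\alpha$.*

In (a), take $\eta\ge1/L$ and $\tau\le L/\delta$. The average of $\mathcal G^2$ over $R$ rounds is then $\widetilde O(kL^2/(\tau R))$. The bound on the number of rounds thus falls in proportion to $\tau$, with no change of step size.

Finally, large steps do not make saddle points attractive. A function is *Morse–Bott* if its critical set is a disjoint union of closed submanifolds whose tangent spaces are the kernels of the Hessian.

**Theorem 4.4.** *Let $f$ be a real-analytic Morse–Bott function on an orthogonality manifold, and let $V_t=\operatorname{grad}f(X_t)$ in (2). For every $\eta>0$ and almost every $Y_1\in E$, the sequence $X_t$ converges to a local minimizer of $f$.*

## 5 Examples

**kPCA.** Let $f(X)=-\frac12\operatorname{tr}(X^\top AX)$ on the Stiefel manifold, where $A$ is the pooled covariance. Critical points span invariant subspaces of $A$. The Hessian vanishes along changes of basis. Its other eigenvalues are $\lambda_i-\lambda_j$, for selected eigenvalues $\lambda_i$ and unselected eigenvalues $\lambda_j$ of $A$. Zero differences correspond to rotations within eigenspaces, which preserve criticality.

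Hence $f$ is Morse–Bott, and its local minimizers are global. By Theorem 4.4, the lazy iteration from a Gaussian start finds a leading $k$-dimensional eigenspace almost surely, for every $A$ and every $\eta$.

**Resetting destroys the guarantee.** On the unit circle, let $f=-\cos\theta$. With one client and $\tau=1$, the algorithm of [1] is $\theta\mapsto\theta-\arctan(\eta\sin\theta)$. For $\eta>2$, the minimizer is repelling. The equation $\tan2\theta=\eta\sin\theta$ then has a root in $(0,\pi/4)$, which gives a cycle of length two.

**Hypersurfaces.** The plain lazy iteration cannot work on all manifolds. This is why the general case of Theorem 4.1 uses a scalar state.

**Proposition 5.1.** *Let $\mathcal M$ be a compact connected smooth hypersurface of positive dimension. Consider (2) with exact gradients and $Y_1\in\mathcal M$.*

1. *If $\mathcal M$ bounds a convex body and has positive principal curvatures, then $\sum_t\|\operatorname{grad}f(X_t)\|^2<\infty$ for every smooth $f$, every $\eta>0$ and every $Y_1$.*
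2. *If $\mathcal M$ does not bound a strictly convex body, then for every $\eta>0$, some smooth $f$ and some $Y_1$ produce a cycle of two nonstationary points.*

## 6 Conclusions and limitations

Under orthogonality constraints, the part of the iterate that projection discards is an adaptive preconditioner. Keeping it removes the step-size condition and the noise floor at no communication cost. One scalar reproduces this effect on any compact submanifold.

**Limitations.** Our bounds use the worst-case value of $\Delta$. The nuclear-norm measure can be smaller than the Frobenius norm by a factor of $\sqrt k$. Linear speedup and the deterministic gain from local updates are proved for different schemes, and the bound for the latter worsens once $\tau>L/\delta$. Theorem 4.4 covers only exact global gradients. In higher codimension, we do not characterize the manifolds on which (2) always converges. We report no experiments.

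## References

[1] J. Zhang, J. Hu, A. M.-C. So, M. Johansson. Nonconvex federated learning on compact smooth submanifolds with heterogeneous data. arXiv:2406.08465, 2024.

[2] J. Li, S. Ma. Federated learning on Riemannian manifolds. arXiv:2206.05668, 2022.

[3] T. Pautrel, F. Bouchard, G. Ginolhac, A. Mian, A. Bellet. Projection-based federated learning on compact submanifolds with geometry-independent differential privacy. arXiv:2610.33712, 2026.

[4] S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.

[5] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, N. Srebro. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS, 2022.

[6] P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. NeurIPS, 2021.

[7] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML, 2019.

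[8] W. Yan, K. Zhang, X. Wang, X. Cao. Problem-parameter-free federated learning. ICLR, 2025.

[9] A. Attia, T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.

[10] S. Li, J. Hu. PLADOS: A parameter-free landing algorithm for decentralized optimization on the Stiefel manifold. arXiv:2610.07750, 2026.

[11] V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

[12] K. An et al. ASGO: Adaptive structured gradient optimization. 2025.

[13] D. Kovalev. Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505, 2026.

[14] Y. Nesterov. Primal-dual subgradient methods for convex problems. Mathematical Programming, 2009.

[15] X. Wu, R. Ward, L. Bottou. WNGrad: Learn the learning rate in gradient descent. Preprint, 2018.

[16] S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR, 2019.

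[17] I. Anagnostides et al. Convergence of regret matching in potential games and constrained optimization. Preprint, 2025.

[18] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM Journal on Optimization, 2013.

[19] R. Bhatia. Modulus of continuity of the matrix absolute value. Indian Journal of Pure and Applied Mathematics, 2010.

[20] J. D. Lee et al. First-order methods almost always avoid strict saddle points. Mathematical Programming, 2019.

[21] A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

## A Appendix

### A.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms, and $\operatorname{sym}A=(A+A^\top)/2$. The letter $C$ denotes an absolute constant that may change between occurrences.

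On an orthogonality manifold, we use the formula $\Pi_XV=V-X\operatorname{sym}(X^\top V)$ for all $V\in\mathbb R^{d\times k}$. This is the orthogonal projection onto $\{V:\operatorname{sym}(X^\top V)=0\}$. It increases the operator and nuclear norms by a factor of at most $2$.

If $X,X'$ have orthonormal columns and $D=X'-X$, then

$$\operatorname{sym}(X^\top D)=-\tfrac12D^\top D,\qquad\operatorname{sym}(X'^\top D)=\tfrac12D^\top D.$$

We use these identities without further comment.

The matrix absolute value on $j\times j$ matrices is Lipschitz in the operator norm with constant $O(\log j)$ [19]. For two $d\times k$ matrices, restrict to their joint column space and pad with zeros to size $2k\times2k$. This gives a constant $1\le\chi\le C\log(2k)$ such that

$$
\big\||A|-|A'|\big\|_{\rm op}\le\chi\|A-A'\|_{\rm op}. \tag{8}
$$

### A.2 Preliminary lemmas

**Proof of Lemma 2.2.** Tangency gives $\operatorname{sym}(X^\top Y')=S\succ0$. Hence $Y'$ has full column rank, and

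$$S=\operatorname{sym}(X^\top X'S').$$

Taking the trace gives (b). Multiplying by $S'^{-1}$ before taking the trace gives

$$\operatorname{tr}(SS'^{-1})=\operatorname{tr}(X^\top X')=k-\tfrac12\|D\|^2.$$

The eigenvalues of $SS'^{-1}$ are positive, and $1-x\le-\log x$. This proves (a).

Part (c) follows from $-\langle V,D\rangle=\langle X'S',D\rangle-\langle XS,D\rangle$.

For (d), apply $\Pi_X$ to $XS-V=XS'+DS'$. By Hölder's inequality and (b),

$$\|V\|_*^2\le4\|D\|_{S'}^2\operatorname{tr}S'=8(\operatorname{tr}S'-\operatorname{tr}S)\operatorname{tr}S'\le8\big((\operatorname{tr}S')^2-(\operatorname{tr}S)^2\big).\qquad\square$$

**Lemma A.1.** *Let $\mathcal M$ be an orthogonality manifold.*

1. *The nearest points to $Y\in E$ are exactly the $X\in\mathcal M$ with $Y=X|Y|$.*
2. *$\mathcal M$ is a compact analytic submanifold, whose components may have different dimensions. Its tangent space is $T_X\mathcal M=\Pi_XE\subset E$.*
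3. *The messages of Algorithm 1 belong to $E$.*

*Proof.* (1) By induction, $Y(Y^\top Y)^j\in E$ for all $j$. If $Y$ has full rank, then $|Y|^{-1}$ is a polynomial in $Y^\top Y$, so $Y|Y|^{-1}\in\mathcal M$. Full-rank matrices are dense in $E$, because $E$ contains one. By compactness, every $Y\in E$ therefore has a factorization $Y=X|Y|$ with $X\in\mathcal M$.

Nearest points maximize $\langle Y,\cdot\rangle$ on $\mathcal M$. The identity $\langle Y,X-X'\rangle=\frac12\|X-X'\|_{|Y|}^2$ now proves the claim.

(2) On the open set of full-rank elements of $E$, the map $\mathcal P$ is an analytic retraction onto $\mathcal M$. Thus $\mathcal M$ is an analytic submanifold. For $V\in E$, Definition 2.1 gives $XX^\top V+V\in E$ and $XV^\top X\in E$, so $\Pi_XV\in E$.

Every tangent vector satisfies $\operatorname{sym}(X^\top V)=0$. Conversely, for any such $V\in E$, we have $\mathcal P(X+tV)=X+tV+O(t^2)$.

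(3) Consider the space of symmetric $H$ with $XH\in E$. It contains $I$, and by Definition 2.1 it is closed under $H\circ H'=HH'+H'H$. For $X=X^r$, it contains $S^r$ by induction, and $N_i^r$ by part (2). It contains $A=(S^r)^{1/2}$, which is a polynomial in $S^r$. Finally, $2ANA=A\circ(A\circ N)-A^2\circ N$. $\square$

**Lemma A.2.** *Under Assumption 1, every sample Riemannian gradient has Frobenius norm at most $L\operatorname{diam}\mathcal M$. On an orthogonality manifold, its operator norm is at most $3L$.*

*Proof.* Each sample loss has a critical point, which gives the first claim.

For the second, let $g(\cdot)$ be the gradient of a sample loss, and suppose that $g=g(X)\ne0$. Set

$$W=\lim_{j\to\infty}g(g^\top g)^j/\|g\|_{\rm op}^{2j+1}\in E.$$

If $W$ has rank $a$, then $\|W\|^2=a$ and $\langle g,W\rangle=a\|g\|_{\rm op}$.

Let $X'=\mathcal P(X+tW)$. For $v\in\ker W\cap\ker(W^\top X)$, we have $|X+tW|v=v$, and hence $X'v=Xv$. Thus $X'-X$ has rank at most $2a$, and $\|X'-X\|^2\le8a$.

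The matrix $X+tW$ is normal at $X'$, so $\langle g(X'),W\rangle=-\langle g(X'),X\rangle/t$. Therefore

$$a\|g\|_{\rm op}\le L\sqrt{8a}\sqrt a+O(1/t).$$

Letting $t\to\infty$ proves the claim. $\square$

**Lemma A.3.** *Let $X^\top X=I$, $\widetilde S\succ0$ and $\operatorname{sym}(X^\top g)=0$. There is a unique $w$ with $\operatorname{sym}(X^\top w)=0$ and $\Pi_X(w\widetilde S)=g$. With $q=\langle g,w\rangle$, it satisfies*

$$q=\|w\|_{\widetilde S}^2,\qquad\|g\|_*^2\le4q\operatorname{tr}\widetilde S.$$

*If $X'^\top X'=I$ and $D=X'-X$, then*

$$
\big|\langle g,D\rangle-\langle w\widetilde S,D\rangle\big|\le\tfrac\chi2\|g\|_{\rm op}\|D\|^2. \tag{9}
$$

*Proof.* The operator $w\mapsto\Pi_X(w\widetilde S)$ is self-adjoint on the range of $\Pi_X$, with quadratic form $\|w\|_{\widetilde S}^2$. This gives existence, uniqueness and the formula for $q$. Also,

$$\|g\|_*\le2\|w\widetilde S\|_*\le2\sqrt{q\operatorname{tr}\widetilde S}.$$

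Write $w\widetilde S=g+X\Gamma$ with $\Gamma$ symmetric. Let $X(t)$ be a curve on the Stiefel manifold through $X$ with velocity $w$. The curve $X(t)(\widetilde S-t\Gamma)$ has velocity $g$ at zero, and its absolute value is $\widetilde S-t\Gamma$ for small $t$. Hence (8) gives $\|\Gamma\|_{\rm op}\le\chi\|g\|_{\rm op}$. Since $\langle X\Gamma,D\rangle=-\frac12\langle\Gamma,D^\top D\rangle$, we obtain (9). $\square$

### A.3 Proof of Theorem 4.1

Let $\mathcal F_r$ be the history before round $r$. Put $g_r=\operatorname{grad}f(X^r)$ and $D^r=X^{r+1}-X^r$. For Algorithm 1, also put $s_r=\operatorname{tr}S^r/k$. With $a_t=t/(\tau\sqrt p)\in[0,1]$, define

$$\varepsilon_r=\|V^r-g_r\|^2+\operatorname{avg}\|V_{i,t}-a_tg_r\|^2.$$

**Lemma A.4.** *For either algorithm, there are $\mathcal F_r$-measurable matrices $w_r$ and random variables*

$$\mu_r\ge\|D^r\|^2+\operatorname{avg}\|z_{i,t}-X^r\|^2$$

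*such that the following hold on every sample path, with $q_r=\langle g_r,w_r\rangle$:*

$$\sum_{r\le R}\mu_r\le8\rho^2\ell, \tag{10}$$

$$B\|w_r\|^2\le q_r,\qquad\mathcal G(X^r)^2\le4(s_r+B)q_r, \tag{11}$$

$$\langle g_r,D^r\rangle\le-\langle w_r,V^r\rangle+\tfrac14q_r+CB\mu_r, \tag{12}$$

$$0\le\rho^2(s_{r+1}-s_r)\le C\big(q_r+B\mu_r+\sqrt{\varepsilon_r\mu_r}\big). \tag{13}$$

*Proof.* We drop the index $r$, mark the next round by $+$, and write $D_{i,t}=z_{i,t}-X$.

**Algorithm 1.** Set

$$N=\tfrac12\operatorname{avg}D_{i,t}^\top D_{i,t},\qquad H=S+S^{1/2}NS^{1/2}.$$

Then $0\preceq N\preceq2I$, $H\succeq S$ and $Y^+=XH-V$. Lemma 2.2 applies with $H$ in place of $S$. In particular, $S^r\succ0$ in all rounds. Take $\mu=\|D\|^2+\operatorname{avg}\|D_{i,t}\|^2$.

By Lemma A.2, the operator norms of $V$, $c_i$ and $V_{i,t}$ are at most $6L$, $12L$ and $15L$, respectively. From $Y-V_{i,t}=z_{i,t}|Y-V_{i,t}|$ we obtain

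$$D_{i,t}S=-V_{i,t}+z_{i,t}\big(S-|Y-V_{i,t}|\big).$$

By (8), $\|D_{i,t}S\|_{\rm op}\le30\chi L$. Since $\|D_{i,t}\|_{\rm op}\le2$,

$$\|H-S\|_{\rm op}\le\tfrac12\operatorname{avg}\|D_{i,t}SD_{i,t}^\top\|_{\rm op}\le30\chi L.$$

Also $\|S^+-H\|_{\rm op}\le6\chi L$ by (8). Thus $\|S^+-S\|_{\rm op}\le B$, and so $\|S^{R+1}\|_{\rm op}\le1/\eta+BR$.

Since $\log(1+x)\ge x/2$ on $[0,2]$,

$$\log\det H-\log\det S=\log\det(I+N)\ge\tfrac14\operatorname{avg}\|D_{i,t}\|^2.$$

Together with Lemma 2.2(a), this gives $\mu\le4(\log\det S^+-\log\det S)$. Summation proves (10).

Let $w$ be given by Lemma A.3 with $\widetilde S=S+BI$. It is $\mathcal F_r$-measurable and satisfies (11). Taking the inner product of $XH-V=XS^++DS^+$ with $w$ gives $\langle w,DS^+\rangle=-\langle w,V\rangle$. By (9) and $\|\widetilde S-S^+\|_{\rm op}\le2B$,

$$\langle g,D\rangle\le-\langle w,V\rangle+2B\|w\|\|D\|+B\|D\|^2\le-\langle w,V\rangle+\tfrac14q+5B\|D\|^2.$$

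This proves (12).

For (13), let $D'$ be the displacement from $X$ to any point of $\mathcal M$. Let $a\in[0,1]$ and let $U$ be any matrix. By (9) and $|\langle w\widetilde S,D'\rangle|\le q+\frac14\|D'\|_{\widetilde S}^2$,

$$
-\langle ag+U,D'\rangle\le\tfrac14\|D'\|_S^2+q+2B\|D'\|^2+\|U\|\|D'\|. \tag{14}
$$

The point $z_{i,t}$ maximizes $\langle Y-V_{i,t},\cdot\rangle$, so $\frac12\|D_{i,t}\|_S^2\le-\langle V_{i,t},D_{i,t}\rangle$. Applying (14) and averaging gives

$$\operatorname{tr}H-\operatorname{tr}S=\tfrac12\operatorname{avg}\|D_{i,t}\|_S^2\le2q+4B\mu+2\sqrt{\varepsilon\mu}.$$

By Lemma 2.2(b) and (c), $H\succeq S$, and (14),

$$\operatorname{tr}S^+-\operatorname{tr}H=-\langle V,D\rangle-\tfrac12\|D\|_H^2\le q+2B\mu+\sqrt{\varepsilon\mu}.$$

Both increments are nonnegative, and their sum gives (13).

**Scalar variant.** Take

$$w=\frac g{s+B},\qquad u=\frac{\|V\|}{s^+},\qquad\mu=4u^2+\operatorname{avg}\|D_{i,t}\|^2.$$

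The nearest-point property gives $\|D\|\le2u$ and

$$
s\|D_{i,t}\|^2\le2\|V_{i,t}\|\|D_{i,t}\|. \tag{15}
$$

By Lemma A.2, $\|V\|\le L\rho$ and $\|V_{i,t}\|\le3L\rho$. Hence $h-s\le6L$ and $s^+-h\le L$, so $0\le s^+-s\le B$. From (4),

$$\operatorname{avg}\|D_{i,t}\|^2\le2\rho^2\log\frac hs,\qquad u^2=\rho^2\Big(1-\frac{h^2}{(s^+)^2}\Big)\le2\rho^2\log\frac{s^+}h.$$

Summation proves (10), and (11) is immediate.

The vector $D+V/s^+$ is normal at $X^+$ and has norm at most $u$. By the Lipschitz condition on the gradient, its inner product with $g$ is at most $L\|D\|u\le2Lu^2$. Since $0\le s+B-s^+\le B$,

$$\langle g,D\rangle\le-\frac{s+B}{s^+}\langle w,V\rangle+2Lu^2\le-\langle w,V\rangle+B\|w\|u+2Lu^2.$$

This proves (12), because $B\|w\|u\le q/4+Bu^2$.

Finally, $2\|g\|x\le2q+\frac12(s+B)x^2$ for all $x\ge0$. Apply this to (15) and to $s^+u^2=\|V\|u$. We obtain

$$
\begin{aligned}
s\|D_{i,t}\|^2&\le4q+B\|D_{i,t}\|^2+4\|V_{i,t}-a_tg\|\|D_{i,t}\|,\\
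s^+u^2&\le4q+Bu^2+4\|V-g\|u.
\end{aligned}
$$

Since $\rho^2(s^+-s)\le s\operatorname{avg}\|D_{i,t}\|^2+s^+u^2$, this proves (13). $\square$

We now complete the proof of the theorem. In both cases, all sample gradients have norm at most $3\rho L$.

**Step 1: gradient errors.** Write $V^r=g_r+\xi_r+\beta_r$, where

$$\beta_r=\Pi_{X^r}\operatorname{avg}\big(\operatorname{grad}f_i(z_{i,t})-\operatorname{grad}f_i(X^r)\big).$$

The term $\xi_r$ consists of the projected mini-batch noise and the client-sampling error. By Assumptions 1 and 2 and the orthogonality of martingale differences,

$$
\mathbb E[\xi_r\mid\mathcal F_r]=0,\quad\mathbb E\|\xi_r\|^2\le2\nu^2,\quad\|\xi_r\|\le C\rho L,\quad\|\beta_r\|^2\le L^2\mu_r. \tag{16}
$$

Let $\theta_i^r=\operatorname{grad}f_i(X^r)+c_i^r-g_r$. Each summand $G_{i,j}+c_i^r-g_r$ of $\tau\sqrt p\,(V_{i,t}-a_tg_r)$ splits into mini-batch noise, the difference $\operatorname{grad}f_i(z_{i,j})-\operatorname{grad}f_i(X^r)$, and $\theta_i^r$. Thus

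$$\mathbb E\operatorname{avg}\|V_{i,t}-a_tg_r\|^2\le\frac3p\Big(\frac{\sigma^2}{\tau b}+L^2\mathbb E\mu_r+\mathbb E\operatorname{avg}\|\theta_i^r\|^2\Big).$$

Under client sampling, the last expectation is at most $\zeta^2$. Under full participation, it is at most $C\rho^2L^2$ for $r=1$. For later rounds, use $c_i^{r+1}=V^r-V_i^r$ and

$$\mathbb E\operatorname{avg}\|V_i^r-\operatorname{grad}f_i(X^r)\|^2\le\frac{2\sigma^2}{\tau b}+2L^2\mathbb E\mu_r.$$

Each gradient changes by at most $L\|D^r\|$ between rounds, so

$$\mathbb E\operatorname{avg}\|\theta_i^{r+1}\|^2\le C\Big(\frac{\sigma^2}{\tau b}+L^2\mathbb E\mu_r\Big).$$

In both regimes, (10) now gives

$$
\mathbb E\sum_{r\le R}\varepsilon_r\le C\big(R\nu^2+L^2\rho^2\ell\big). \tag{17}
$$

**Step 2: descent.** By (11) and (16), $|\langle w_r,\beta_r\rangle|\le q_r/4+B\mu_r$. Assumption 1 and (12) then give

$$f(X^{r+1})-f(X^r)\le-\tfrac12q_r-\langle w_r,\xi_r\rangle+CB\mu_r.$$

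Set $Q=\rho^2B\ell$ and $Z=\sum_{r\le R}\langle w_r,\xi_r\rangle$. Summing, and using (10) and $\Delta\le2\rho^2L$, yields

$$\sum_{r\le R}q_r\le CQ-2Z.$$

Since $Z$ is a sum of martingale differences, $\mathbb E\sum_rq_r\le CQ$. By (11) and (16),

$$\mathbb EZ^2\le\frac{C\rho^2L^2}{B}\,\mathbb E\sum_rq_r\le CQ^2.$$

Hence $\mathbb E(\sum_rq_r)^2\le CQ^2$.

**Step 3: growth of the preconditioner.** Sum (13) and apply Cauchy–Schwarz with (10):

$$\rho^2s_{R+1}\le\frac{\rho^2}\eta+C\Big(\sum_rq_r+Q+\sqrt{\rho^2\ell\sum_r\varepsilon_r}\Big).$$

By Step 2 and (17),

$$\big(\mathbb Es_{R+1}^2\big)^{1/2}\le\frac1\eta+C\Big(B\ell+\frac{\nu\sqrt{R\ell}}\rho\Big).$$

The sequence $s_r$ is nondecreasing, so (11) gives $\sum_r\mathcal G(X^r)^2\le4(s_{R+1}+B)\sum_rq_r$. Taking expectations and applying Cauchy–Schwarz proves (6). $\square$

### A.4 Proofs of Theorem 4.2 and Corollary 4.3

Put $S_t=|Y_t|/\eta$, $D_t=X_{t+1}-X_t$ and $g_t=\operatorname{grad}f(X_t)$. Fix $T$, and let

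$$P=\sum_{t\le T}\|D_t\|^2,\qquad x=\frac{\eta\operatorname{tr}S_{T+1}}k\ge1.$$

Lemma 2.2(a) and the arithmetic–geometric mean inequality give $P\le2k\log x$. By Lemma 2.2(b) and (c), Assumption 1 and (7),

$$\operatorname{tr}S_{T+1}-\frac k\eta\le-\sum_{t\le T}\langle V_t,D_t\rangle\le2kL+\Big(\frac L2+\Lambda\Big)P.$$

With $u=2\eta K$, this implies $x\le1+u+u\log x$. Since $\log x\le\log(2u)+x/(2u)-1$, we obtain

$$x\le2+2u\log(e+2u).$$

By Lemma 2.2(d), (7) and $\|\cdot\|_*^2\le k\|\cdot\|^2$,

$$\sum_{t\le T}\|g_t\|_*^2\le16(kx/\eta)^2+4k^2\Lambda^2\log x.$$

Dividing by $k$ and letting $T\to\infty$ proves the theorem.

For the corollary, we verify (7) in each case.

**(a)** The error is the tangent projection of $\operatorname{grad}(f-f_i)(X)-\operatorname{grad}(f-f_i)(X_t)$. Its norm is at most $\delta$ times the sum of the previous $\tau$ step lengths.

**(b)** The error is at most $L$ times the sum of the previous $\omega$ step lengths.

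**(c)** The errors $e_{i,t}=\|A_{i,t}-\operatorname{grad}f_i(X_t)\|$ satisfy $e_{i,1}=0$ and $e_{i,t+1}\le(1-\alpha)(e_{i,t}+L\|D_t\|)$.

In each case, the error is bounded by a convolution of earlier step lengths with a nonnegative kernel. The kernel has total mass at most $\delta\tau$, $L\omega$ or $L/\alpha$, respectively. Young's convolution inequality gives (7). $\square$

### A.5 Proof of Theorem 4.4

Absorb $\eta$ into $f$. By compactness, $f$ satisfies the inequalities of Assumption 1 for some $L$. Let $O$ be the set of full-rank elements of $E$, and define

$$\varphi=\operatorname{grad}f\circ\mathcal P,\qquad F(Y)=Y-\varphi(Y).$$

By Lemma 2.2, $F$ is an analytic map from $O$ to $O$.

**Boundedness.** The sublevel sets of (5) are compact subsets of $O$, so every orbit stays in such a set. Tangency gives $\|Y_{t+1}\|^2=\|Y_t\|^2+\|\varphi(Y_t)\|^2$. Hence $\sum_t\|\varphi(Y_t)\|^2<\infty$.

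**Linearization.** The map $\mathcal P$ is the gradient of the convex function $\max_{X\in\mathcal M}\langle\cdot,X\rangle$. Its derivative at $Y\in O$ is therefore symmetric and positive semidefinite, with range in $T_X\mathcal M$, where $X=\mathcal P(Y)$. By Lemma 2.2(d), the derivative is injective on $T_X\mathcal M$. It is thus positive definite there and zero on the orthogonal complement.

It follows that $\mathcal Z=\varphi^{-1}(0)$ is a submanifold of $O$. At $Y\in\mathcal Z$, the derivative of $\varphi$ is

$$J=\operatorname{Hess}f(X)\circ\mathrm d\mathcal P(Y).$$

This operator is diagonalizable with real eigenvalues, and it has as many negative eigenvalues as the Hessian. By the Morse–Bott condition, its kernel is $T_Y\mathcal Z$.

**Convergence.** The orbit approaches a compact part of $\mathcal Z$. For $Y$ near this part, let $\pi(Y)$ be the nearest point of $\mathcal Z$, and evaluate $J$ there. Let $J^\#(Y)$ invert $J$ on its range and vanish on its kernel. It is smooth, because $J$ is diagonalizable and has locally constant rank.

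Since $Y-\pi(Y)\perp\ker J$, we have $\|Y-\pi(Y)\|=O(\|\varphi(Y)\|)$. Taylor expansion then gives

$$J^\#J\varphi=\varphi+O(\|\varphi\|^2),\qquad\varphi(F(Y))-\varphi(Y)=-J\varphi+O(\|\varphi\|^2).$$

Thus $W(Y)=Y-J^\#(Y)\varphi(Y)$ satisfies $W(F(Y))-W(Y)=O(\|\varphi(Y)\|^2)$. These increments are summable along the orbit. Hence $W(Y_t)$ converges, and $Y_t$ converges to a point of $\mathcal Z$.

**Avoidance of saddles.** We follow the argument of [20, 21]. If the Hessian at a fixed point has a negative eigenvalue, then $\mathrm dF=I-J$ has an eigenvalue greater than one. Split $E$ into the eigenspaces of modulus greater than one and the rest.

In a small neighborhood, a difference of two orbits that lies in a suitable cone around the first subspace stays in that cone and grows geometrically. The points whose orbits never leave the neighborhood therefore lie on a Lipschitz graph over the second subspace. This graph is a null set, and countably many such neighborhoods cover these fixed points.

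Since $\varphi$ is invariant under positive scaling, $\mathrm dF(aY)\to I$ as $a\to\infty$. The analytic function $\det\mathrm dF$ is therefore nonzero almost everywhere on each component of $O$. Consequently, preimages of null sets under $F$ are null.

So almost every orbit converges to a point where the Hessian is positive semidefinite. For a Morse–Bott function, such a critical point is a local minimizer. $\square$

### A.6 Proof of Proposition 5.1

**(1)** Constants in this proof may depend on $\mathcal M$. Let $\mathsf n,\mathsf n'$ be the outward unit normals at $X,X'$, and let $D=X'-X$. Positive curvature and compactness give

$$-\langle\mathsf n,D\rangle\asymp\langle\mathsf n',D\rangle\asymp\|\mathsf n'-\mathsf n\|^2\asymp\|D\|^2.$$

Suppose that $Y=X+s\mathsf n$ with $s\ge0$. A tangent step stays in a hyperplane that misses the interior of the body. Hence $Y'=X'+s'\mathsf n'$ with $s'\ge0$. The relation $\langle\mathsf n,Y'-Y\rangle=0$ gives

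$$s'-s=-\langle\mathsf n,D\rangle+\tfrac12s'\|\mathsf n'-\mathsf n\|^2\asymp(1+s')\|D\|^2.$$

Thus $\sum_{t\le T}\|D_t\|^2\lesssim\log(1+s_{T+1})$. Also,

$$-\eta\langle\operatorname{grad}f(X),D\rangle=\|D\|^2+s'\langle\mathsf n',D\rangle-s\langle\mathsf n,D\rangle\gtrsim s'-s.$$

Summing and using smoothness gives $s_{T+1}\lesssim\eta\Delta+\eta L\log(1+s_{T+1})$. So $s_t$ is bounded and $\sum_t\|D_t\|^2<\infty$. Since $s_t$ is bounded,

$$\eta\|\operatorname{grad}f(X_t)\|=\|Y_{t+1}-Y_t\|=O(\|D_t\|),$$

which proves the claim.

**(2)** Suppose that every supporting hyperplane of $\operatorname{conv}\mathcal M$ meets $\mathcal M$ in exactly one point. Then $\operatorname{conv}\mathcal M$ is strictly convex and its boundary lies in $\mathcal M$. By invariance of domain and connectedness, this boundary equals $\mathcal M$, contrary to the hypothesis.

Some supporting hyperplane therefore touches $\mathcal M$ at two points $X\ne X'$, and $X-X'$ is tangent at both. Choose a smooth $f$ with

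$$\eta\operatorname{grad}f(X)=X-X',\qquad\eta\operatorname{grad}f(X')=X'-X.$$

Starting from $Y_1=X$, iteration (2) alternates between $X$ and $X'$. $\square$
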